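# Asymptotic optimality of the myopic gain-per-cost rule in monotone threshold models with a varying information rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The myopic rule of Kujala (2008) places each trial so as to maximize expected gain divided by expected cost. It is known to be asymptotically optimal when the best such ratio is the same after every history, and in smooth models. We prove its first-order optimality for information gain without either assumption, in models where outcomes depend on $\Theta\in\mathbb R^d$ through known monotone functions of the signed distance to a freely chosen hyperplane. The prior must have a bounded density and a finite mean, and the costs must have means bounded away from zero and bounded second moments. We give an explicit function $F=F(b)$ of the budget such that, for $F\ge2$, no strategy gains more than $F+O(\sqrt{F\log F})$ in expectation, while the myopic rule gains at least $F-O(\min\{\sqrt{F\log F}\,\log b,\ (F\log F)^{3/4}\})$. The constants do not depend on the monotone functions. First-order optimality also holds almost surely. An example shows that the myopic rule can lose an amount of order $\sqrt F$.

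**Contents:** 1 Introduction · 2 Examples · 3 Optimality without a constant rate · A Lemmas · B Technicalities

## 1 Introduction

An experimenter learns about a random parameter $\Theta$ from outcomes $Y_t=Y_{X_t}$. Each placement $X_t$ is chosen using the history $\mathcal F_{t-1}$, and each outcome is drawn afresh from $p(y_{X_t}\mid\Theta)$. Write $p$ for the prior density and $p_t$ for the posterior density after $t$ trials. We measure utility by the information gained,

$$U_t:=\mathrm{KL}(p_t\,\|\,p)=\mathrm E(i_t\mid\mathcal F_t),\qquad i_t:=\log\frac{p_t(\Theta)}{p(\Theta)}.$$

Using the decrease in entropy instead would not change our main theorem (Appendix B). Trial $t$ has a random cost $C_t\ge0$. Put

$$B_t:=C_1+\dots+C_t,\qquad T_b:=\min\{t:B_t>b\},\qquad V(b):=\mathrm E(U_{T_b}).$$

The goal is to maximize $V(b)$ for a given budget $b$.

This section reviews earlier results and defines the models. Section 2 gives examples, and Section 3 states and proves the main theorem. Auxiliary lemmas and measure-theoretic points are left to the appendices.

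### 1.1 The myopic strategy

The best ratio available on trial $t$ is

$$\rho_t:=\sup_x\frac{\mathrm I(\Theta;Y_x\mid\mathcal F_{t-1})}{\mathrm E(C_x\mid\mathcal F_{t-1})},$$

where both quantities are computed under the current posterior. Since the supremum need not be attained, we call a strategy *myopic* if the ratio at $X_t$ is always at least $\rho_t/(1+t^{-1/2})$. Exact maximization is included.

Kujala (2008, Theorem 3.2) assumes that $\rho_t$ equals one constant $\alpha>0$ after every history. Under side conditions on the gains and costs, he shows for a general utility that the maximizing rule has gain per cost tending to $\alpha$ in probability, and that no strategy does better. He applies this to a psychometric function consisting of a single step. Kujala (2010) obtains almost sure convergence, still assuming a constant ratio.

As Kujala (2016) points out, this assumption excludes models in which the available gains diminish. Building on Paninski (2005), he proves asymptotic D-optimality of the rule for models whose log-likelihoods have, among other conditions, uniformly bounded first and second derivatives near the true parameter. In those models information grows logarithmically.

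These results do not cover, for example, a sloping psychometric function with a jump or a cusp, or growth rates strictly between logarithmic and linear. Nor do they give a guarantee that is uniform in the steepness of a sigmoid. Our theorem covers all these cases.

### 1.2 Noisy search

For a fixed noise channel and unit costs, Jedynak et al. (2012) prove that greedy entropy reduction is exactly optimal. This is again a constant-rate setting. Gretta and Price (2023) give sharp bounds in terms of a single capacity for binary search with monotone probabilities. Kaspi et al. (2018) let the noise depend on the size of the queried set.

Closer to our setting, Canal et al. (2019) study hyperplane queries with logistic noise. They analyse a surrogate for information maximization through a scale-dependent lower bound on its gain. Their argument uses log-concavity of the posterior, and their converse does not depend on the noise. Our posteriors need not be log-concave, and our two bounds agree to first order.

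### 1.3 Threshold models

**Definition 1.1.** A *threshold model* with dimension $d$ and constant $\kappa\ge1$ consists of the following.

1. A parameter $\Theta\in\mathbb R^d$ with Lebesgue density $p\le\kappa$ and $\mathrm E|\Theta|\le\kappa$.
2. A finite or countable set of known *tasks*. Task $k$ has a nondecreasing function $\psi_k:\mathbb R\to[0,1]$ and two probability densities $f_{k,0},f_{k,1}$ on an arbitrary outcome space. Its cost is a nonnegative function of the outcome, with mean at least $1$ and second moment at most $\kappa^2$ under both densities.
3. Placements $x=(k,v,\xi)$, where $\xi\in\mathbb R$ and $v$ is a unit vector ($v=1$ if $d=1$). All placements are available on every trial, and

$$p(y_x\mid\theta)=f_{k,\psi_k(\xi-v\cdot\theta)}(y_x),\qquad f_{k,z}:=(1-z)f_{k,0}+zf_{k,1}.$$

We assume that at least one $Y_x$ depends on $\Theta$.

Thus $\psi_k$ is the probability of detecting a stimulus, and $f_{k,1},f_{k,0}$ describe the response with and without detection. They can incorporate guesses, lapses and response times. The lower bound $1$ on the mean cost only fixes the unit of cost.

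### 1.4 The price of precision

A *window* $W$ is a task $k$ together with an interval $[u,u']$. Put

$$g_0=f_{k,\psi_k(u)},\qquad g_1=f_{k,\psi_k(u')},\qquad g_z=(1-z)g_0+zg_1,$$

and let $m(g)\in[1,\kappa]$ denote the mean cost under $g$. Define

$$J(z):=(1-z)\,\mathrm{KL}(g_0\|g_z)+z\,\mathrm{KL}(g_1\|g_z),$$

$$a(W):=\max_{0\le z\le1}\frac{J(z)}{m(g_z)},\qquad \Delta(W):=\Delta(g_0,g_1):=\int\frac{(g_1-g_0)^2}{g_0+g_1}.$$

Here $a(W)$ is the capacity per unit cost (Verdú, 1990) of the channel formed by the two ends of the window. It is comparable to $\Delta(W)$ by Lemma A.1. The constant $\alpha$ of the earlier theorem is replaced by the function

$$\alpha(s):=\sup\{a(W):W\text{ has length at most }e^{-s}\},\qquad s\ge0,$$

which is nonincreasing with values in $(0,\log2]$. Define $S(b)$ and $F(b)$ by

$$d\int_0^{S(b)}\frac{ds}{\alpha(s)}=b,\qquad F(b):=d\,S(b).\tag{1}$$

Then $F(b)=\int_0^b\alpha(S(u))\,du$ is continuous, strictly increasing, concave and unbounded. Monotonicity of $\alpha$ gives

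$$b\,\alpha(S(b))\le F(b)\le b,\qquad\quad \alpha(S(b)-1)\ge1/b\quad\text{if }S(b)\ge1.\tag{2}$$

Theorem 3.1 says that, in every threshold model, $F(b)$ is to first order both the optimal gain and the myopic gain.

## 2 Examples

### 2.1 Rates of growth

**Example 2.1.** Suppose that some $\psi_k$ has a jump and $f_{k,0}\ne f_{k,1}$. Then $\alpha_\infty:=\lim_s\alpha(s)>0$ and $F(b)\sim\alpha_\infty b$. Theorem 3.1 shows that $U_t/B_t\to\alpha_\infty$ almost surely under the myopic rule, and that no strategy has a larger upper limit. This is the conclusion of the constant-ratio theorem, although $\rho_t$ may now depend on the history. For a single pure step, $\alpha$ is constant and $F(b)=\alpha b$.

**Example 2.2.** Take one task with unit cost and a binary outcome whose probabilities stay away from $0$ and $1$. Then $\alpha(s)\asymp\omega(e^{-s})^2$, where $\omega$ is the modulus of continuity of $\psi$.

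If $\omega(r)\asymp r^\gamma$ as $r\to0$, then $F(b)=\frac d{2\gamma}\log b+O(1)$. This includes smooth sigmoids, cusps and the Cantor function. If $\omega(r)\asymp(\log\frac1r)^{-\gamma}$, then $F(b)\asymp b^{1/(1+2\gamma)}$. Hence every power between $0$ and $1$ occurs.

### 2.2 A square-root loss

Two tasks with almost the same rate can have different variances, and the myopic rule ignores this. A related second-order effect is known in feedback coding (Wagner et al., 2020).

**Proposition 2.1.** *There is an absolute constant $c_0>0$ with the following property. For every large integer $j$, there is a threshold model with $d=1$, $\kappa=3$ and $F(2j)=j\log2$ in which exact maximization of the ratio falls short of the optimal $V(2j)$ by at least $c_0\sqrt j$.*

*Proof.* Let $\Theta$ be uniform on $[0,1]$ and put $w=2^{-j}/j$. There are two tasks with the same $\psi$, which rises linearly from $0$ to $1$ on $[-w/2,w/2]$. Task 1 costs $1$. It reports the detection state with probability $1/2$ and a blank otherwise. Task 2 costs $2+1/j$ and always reports the state. For $s\le\log(1/w)$ we have $\alpha(s)=\frac12\log2$, so $F(2j)=j\log2$.

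The budget $2j$ allows $j$ bisection steps with task 2. They identify the first $j$ binary digits of $\Theta$ unless $\Theta$ is within $w/2$ of a multiple of $2^{-j}$, an event of probability $1/j$. By Fano's inequality they gain at least $(j-2)\log2$.

At each $\xi$, task 1 yields half the information of task 2 for less than half the cost. The maximizing rule therefore performs $2j+1$ trials of task 1. Condition on the pattern of blanks, which is independent of $\Theta$, and let $N$ be the number of other answers. The gain is at most $N\log2$.

For a second bound, divide $[0,1]$ into $j^22^j$ intervals of length $w/j$. Given the interval containing $\Theta$, each trial yields at most $2/j$, by Lemma A.1(a,b). So the gain is also at most $j\log2+2\log j+6$. Together these give

$$V(2j)\le\big(j-\mathrm E(j-N)_+\big)\log2+2\log j+6.$$

As $N\sim\mathrm{Binomial}(2j+1,\frac12)$, the term $\mathrm E(j-N)_+$ has order $\sqrt j$. □

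## 3 Optimality without a constant rate

### 3.1 The main result

From now on, $c$ denotes a positive constant depending only on $d$ and $\kappa$. Its value may change between occurrences.

**Theorem 3.1.** *In every threshold model the following hold. In (i) and (ii), $b$ is any budget with $F=F(b)\ge2$.*

*(i) Every strategy satisfies*
$$V(b)\le F+c\sqrt{F\log F}.$$

*(ii) Every myopic strategy satisfies*
$$V(b)\ge F-c\min\left\{\sqrt{F\log F}\,\log b,\ (F\log F)^{3/4}\right\}.$$

*(iii) Under every strategy, $\limsup_tU_t/F(B_t)\le1$ almost surely. Under every myopic strategy, $U_t/F(B_t)\to1$ almost surely.*

The competing strategy in (i) may depend on $b$, whereas the myopic rule does not need to know the budget. By Proposition 2.1, the first of the resulting bounds on the myopic loss is sharp up to logarithmic factors in $b$.

### 3.2 Idea of the proof

Suppose that $\Theta$ is known to within $e^{-s}$. Information can then be bought at rate about $\alpha(s)$, and increasing $s$ by one takes $d$ units of information. This suggests (1). The difficulty is that a posterior can have mass at many scales and very different widths in different directions.

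For the upper bound we introduce a helper who maintains a convex set containing $\Theta$. Monotonicity lets the helper follow the scale of each trial while revealing little information. The resulting bound controls $i_t$ with high probability, so it also shows that no strategy concentrates the posterior much ahead of schedule. A good placement is therefore always available, which leads to the lower bound.

Several ingredients are classical: auxiliary output distributions in strong converses (Wolfowitz, 1978), the volume count of cutting-plane methods, and averaging over projections (Kaufman, 1968). The placement in Lemma A.2 follows the idea of posterior matching (Horstein, 1963; Shayevitz and Feder, 2011).

### 3.3 Arbitrary strategies

**Proposition 3.2.** *For every strategy in a threshold model, every $b>0$ and every $n\ge\max\{F(b),2\}$,*

$$\Pr\Big\{\max_{t\le T_b}i_t>F(b)+c\sqrt{n\log n}\Big\}\le cn^{-9}.$$

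*Proof.* We may assume that $n$ is large in terms of $d,\kappa$. "With high probability" (w.h.p.) means outside an event of probability at most $cn^{-10}$. Sums over trials run over $1\le t\le\tau$, and each bound on such a sum holds simultaneously for all $\tau\le T_b$.

Put
$$L=\sqrt{n\log n},\quad N=\lceil S(b)\rceil,\quad\lambda=\alpha(N),\quad w_j=\lambda/\alpha(j)\quad(0\le j\le N).$$
The weights $w_j$ are nondecreasing, $w_N=1$, and $\lambda b\le n$ by (2). Let $s_0$ be the least $j$ with $w_j\ge1/n$.

Let $D_s$ be the largest dyadic cube of diameter at most $e^{-s}$ that contains $\Theta$, and let $P(D_s)$ be its prior mass. For each fixed $s\ge0$, w.h.p.

$$-\log P(D_s)\le ds+c\log n.\tag{3}$$

Indeed, $|\Theta|\le n^{10}$ w.h.p., and at most $cn^{10d}e^{ds}$ cubes meet this ball. Those with mass below $n^{-10-10d}e^{-ds}$ have total mass at most $cn^{-10}$.

**Step 1: the helper.** The helper is used only in the analysis and has no effect on the placements. It first announces $D_{s_0+1}$. Let $\Gamma_0$ be the closed ball of diameter $e^{-s_0}$ with the same centre as this cube.

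Suppose that a compact convex set $\Gamma_{t-1}\ni\Theta$ has been defined, and let $X_t=(k,v,\xi)$. Let $W_t$ be the window $\{\xi-v\cdot\theta:\theta\in\Gamma_{t-1}\}$ for task $k$, let $r_t$ be its length, and put

$$s_t=\min\{\lfloor\log(1/r_t)\rfloor,N\}\in\{s_0,\dots,N\}.$$

If $s_t<N$, then after $Y_t$ the helper draws a *mark* $\mu_t\in W_t$ with probability $\Delta(W_t)/2$. To draw it, rescale $\psi_k$ affinely to a function $\zeta$ running from $0$ to $1$ on $W_t$. Then take $\mu_t=\inf\{u\in W_t:\zeta(u)\ge\chi\}$, with $\chi$ uniform on $(0,1)$. All random draws are fresh and public. For a subwindow $W'=[u,u']\subset W_t$, Lemma A.1(b) shows that the conditional probability of a mark in $W'$ is at least

$$\tfrac12\Delta(W_t)\,(\zeta(u')-\zeta(u))\ge\tfrac12\Delta(W').\tag{4}$$

A mark is a *hit* if $|\xi-v\cdot\Theta-\mu_t|\le e^{-L}r_t$. The helper announces whether it is a hit. After a hit it sets

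$$\Gamma_t=\Gamma_{t-1}\cap\{\theta:|\xi-v\cdot\theta-\mu_t|\le2e^{-L}r_t\}.$$

In all other cases $\Gamma_t=\Gamma_{t-1}$.

Marks occur only when $r_t>e^{-N}$. Hence every $\Gamma_t$ contains the ball of radius $e^{-N-L}$ about $\Theta$. A convex body of width $r$ in direction $v$ has volume at least $r/d$ times the area of any section perpendicular to $v$, as one sees by inscribing two cones. Each hit therefore multiplies the volume by at most $4de^{-L}\le e^{-L/2}$. Since $\Gamma_0$ has volume at most $1$,

$$\text{the number of hits is at most }cn/L.\tag{5}$$

Let $\mathcal G_t$ contain the outcomes, draws and announcements through trial $t$, and let $\pi_t$ be the posterior density given $\mathcal G_t$. Given the outcomes and draws, the announcements are a countably valued function of $\Theta$. So $\pi_t$ is $p_t$ conditioned on a set containing $\Theta$, and $\pi_t(\Theta)\ge p_t(\Theta)$. Bayes' formula gives

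$$i_\tau\le\sigma_0+\sum\sigma_t+\sum\ell_t,\qquad\ell_t:=\log\frac{p(Y_t\mid\Theta)}{p(Y_t\mid\mathcal G_{t-1})}.\tag{6}$$

Here $\sigma_0=-\log P(D_{s_0+1})$. For $t\ge1$, $\sigma_t$ is minus the logarithm of the probability of the announcement on trial $t$, given everything public before it. It is zero if there is no mark.

**Step 2: the announcements.** Lemma A.1 gives $\Delta(W_t)\le8\kappa\alpha(s_0)\le8\kappa n\lambda$. By Lemma A.4, the expected number of marks up to $T_b$ is at most $cn\lambda(b+1)\le cn^2$. Thus w.h.p. there are at most $n^{12}$ marks.

Apply Lemma A.3 to the forecast that assigns probability $n^{-12}$ to a hit at each mark. By (5), w.h.p.

$$\sum\sigma_t\le(cn/L)\,12\log n+2+10\log n\le cL.\tag{7}$$

**Step 3: the budget constraint.** Let $q_t=q_{W_t}$ be the density from Lemma A.1(c), and put

$$\ell_t^*=\log\frac{p(Y_t\mid\Theta)}{q_t(Y_t)},\qquad Z_t=w_{s_t}\ell_t^*-\lambda C_t.$$

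We have $a(W_t)\le\alpha(s_t)=\lambda/w_{s_t}$. Conditionally on $\Theta$ and $\mathcal G_{t-1}$, Lemma A.1 therefore gives

$$Z_t\le c,\qquad\mathrm EZ_t\le0,\qquad\mathrm EZ_t^2\le cw_{s_t}^2\Delta(W_t)+2\lambda^2\kappa^2\le c\lambda.$$

Take $\eta=\sqrt{(\log n)/n}$. Since $\eta Z_t$ is bounded above, $e^{\eta Z_t}\le1+\eta Z_t+c\eta^2Z_t^2$. Thus $\exp(\eta\sum Z_t-c\eta^2\lambda\tau)$ is a supermartingale in $\tau$. Lemma A.4 gives $\lambda T_b\le cn$ w.h.p., so Ville's inequality gives $\sum Z_t\le cL$ w.h.p.

Use this bound through trial $\tau-1$, where $B_{\tau-1}\le b$, and use $\ell^*_\tau\le c$ for the last trial. Lemma A.3 with weights $w_{s_t}$ then yields, w.h.p.,

$$\sum w_{s_t}\ell_t\le\sum w_{s_t}\ell_t^*+10\log n\le\lambda b+cL.\tag{8}$$

**Step 4: the constraint at each scale.** Fix an integer $j$ with $s_0-1\le j<N$. We claim that w.h.p.

$$\sigma_0+\sum_{s_t\le j}\ell_t\le dj+cL.\tag{9}$$

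Let $D=D_{j+L+1}\subset D_{s_0+1}$, and put
$$\ell_t^D=\log\frac{p(Y_t\mid D,\mathcal G_{t-1})}{p(Y_t\mid\mathcal G_{t-1})}.$$
Define $\sigma_t^D$ as the corresponding log-likelihood ratio for the announcement on trial $t$. The posterior mass of $D$ is at most one, so

$$\sigma_0+\sum\ell_t^D+\sum\sigma_t^D\le-\log P(D).$$

In the filtration enlarged by $D$, Lemma A.3 shows that w.h.p. $\sum_{s_t>j}\ell_t^D+\sum\sigma_t^D\ge-10\log n$. Together with (3), this gives w.h.p.

$$\sigma_0+\sum_{s_t\le j}\ell_t^D\le dj+cL.\tag{10}$$

It remains to bound the sum of $\ell_t-\ell_t^D$ over trials with $s_t\le j$. For such a trial, let
$$W_t'=W_t\cap\{\xi-v\cdot\theta:\theta\in\overline D\},\qquad q_t'=q_{W_t'}.$$
This window is determined by $D$ and $\mathcal G_{t-1}$. It contains $\xi-v\cdot\Theta$ and has length at most $e^{-j-L-1}\le e^{-L}r_t$. So every mark in $W_t'$ is a hit. By (4), the probability $\nu_t$ of a hit given $\Theta$ and $\mathcal G_{t-1}$ is at least $\Delta(W_t')/2$.

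Since $1-(1-e^{-1})\nu\le e^{-\nu/2}$, the process $\exp(\frac12\sum\nu_t-\#\text{hits})$ is a supermartingale. By (5) and Ville's inequality, w.h.p.

$$\sum_{s_t\le j}\Delta(W_t')\le cL.$$

By Lemma A.1(c), the ratio $p(Y_t\mid\Theta)/q_t'(Y_t)$ has mean at most $e^{c\Delta(W_t')}$ given $\Theta$ and $\mathcal G_{t-1}$. Apply Lemma A.3 in the filtration enlarged by $D$, and then Ville's inequality in the filtration enlarged by $\Theta$. We obtain, w.h.p.,

$$\sum_{s_t\le j}(\ell_t-\ell_t^D)\le\sum_{s_t\le j}\log\frac{p(Y_t\mid\Theta)}{q_t'(Y_t)}+10\log n\le c\sum_{s_t\le j}\Delta(W_t')+20\log n\le cL.$$

Adding (10) proves (9).

**Step 5: combining the constraints.** There are at most $n+2$ values of $j$, so (7), (8) and all instances of (9) hold outside an event of probability $cn^{-9}$.

Average (9) with weight $w_{s_0}$ for $j=s_0-1$ and weight $w_{j+1}-w_j$ for $s_0\le j<N$. These weights sum to one. Summation by parts gives

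$$\sigma_0+\sum(1-w_{s_t})\ell_t\le d\Big(N-\sum_{j=s_0}^Nw_j\Big)+cL.$$

On the other hand, (1) and the choice of $s_0$ give

$$\lambda b\le d\sum_{j=1}^Nw_j\le d\sum_{j=s_0}^Nw_j+\frac{dN}n.$$

Combining these two inequalities with (6), (7) and (8) yields $i_\tau\le dN+cL\le F(b)+cL$. □

*Proof of Theorem 3.1(i).* Apply Proposition 3.2 with $n=F,2F,4F,\dots$ and sum the tail bounds. This gives

$$\mathrm E\Big(\max_{t\le T_b}i_t-F\Big)_+\le c\sqrt{F\log F}.\tag{11}$$

The claim follows because $V(b)=\mathrm E(i_{T_b})$. □

### 3.4 Myopic strategies

*Proof of Theorem 3.1(ii).* Put $n=F(b)$ and $L=\sqrt{n\log n}$. Since $V\ge0$, we may assume that $n$ is large. Let $I_t=\mathrm I(\Theta;Y_t\mid\mathcal F_{t-1})\le\log2$, so that $V(\beta)=\mathrm E\sum_{t\le T_\beta}I_t$ (Appendix B). Define

$$R(\beta):=\mathrm E\sum_{t\le T_\beta}\rho_tC_t.$$

A myopic strategy satisfies $I_t\le\rho_t\mathrm E(C_t\mid\mathcal F_{t-1})\le(1+t^{-1/2})I_t$. Splitting the sum of $t^{-1/2}I_t$ at $t=n$ and using (i), we obtain

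$$V(\beta)\le R(\beta),\qquad R(b)\le V(b)+2\sqrt n+\frac{V(b)}{\sqrt n}\le V(b)+c\sqrt n\le cn.\tag{12}$$

**Step 1: a good placement is available.** Let $K$ be a sufficiently large constant multiple of $L$. We show that, with probability at least $1-cn^{-6}$,

$$\rho_{t+1}\ge(1-c/n)\,\alpha(S(B_t)+K)\qquad\text{for all }t<T_b.\tag{13}$$

Apply Proposition 3.2, with $n+1$ in place of $n$, at the budgets $F^{-1}(1),\dots,F^{-1}(\lceil n\rceil)$. Outside an event $A$ of probability at most $cn^{-8}$, we have $i_t\le F(B_t)+cL$ for all $t<T_b$. By Doob's maximal inequality, $\sup_t\Pr(A\mid\mathcal F_t)\le n^{-2}$ with probability at least $1-cn^{-6}$.

Work on this last event and fix $t<T_b$. Outside a set of posterior mass at most $n^{-2}$, we have $p_t\le\kappa e^{dS(B_t)+cL}$. Put $r=e^{-S(B_t)-K}$. Every ball of radius $n^2r$ has posterior mass at most

$$n^{-2}+\kappa(2n^2)^de^{cL-dK}\le2n^{-2}.$$

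Draw $\Theta',\Theta''$ independently from $p_t$, and draw $v$ uniformly from the allowed unit vectors. For any unit vector $e$, we have $\Pr\{|v\cdot e|\le n^{-2}\}\le cn^{-2}$. It follows that

$$\Pr\{|v\cdot(\Theta'-\Theta'')|\le r\}\le cn^{-2}.$$

The same bound must hold for some fixed $v$. For that direction, every interval of length $r$ contains $v\cdot\Theta$ with posterior probability at most $c/n$. Lemma A.2 now gives (13).

**Step 2: integrating the rate.** We claim that for $1\le\beta\le b$,

$$V(b)\ge V(\beta)+F(b)-F(\beta)-cL\log(nb/\beta).\tag{14}$$

The function $u\mapsto\alpha(S(u)+K)$ is nonincreasing, is at most $\alpha(S(u))$, and has integral at most $n$ over $[0,b]$. Comparing the sum over $T_\beta<t\le T_b$ with its integral, we get from (13)

$$R(b)-R(\beta)\ge\int_\beta^b\alpha(S(u)+K)\,du-c-\mathrm E\big(F(B_{T_\beta})-F(\beta)\big).$$

By concavity, Lemma A.4 and (2), the last expectation is at most $(F(\beta)/\beta)\,c\sqrt\beta\le c\sqrt n$.

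Put $s_1=S(\beta)$ and $s_2=S(b)$. The integral equals $d\int_{s_1}^{s_2}\alpha(s+K)/\alpha(s)\,ds$. Its shortfall from $F(b)-F(\beta)$ is therefore $d$ times

$$\int_{s_1}^{s_2}\Big(1-\frac{\alpha(s+K)}{\alpha(s)}\Big)ds.$$

If $s_2-s_1\le K+1$, this is at most $K+1$. Otherwise, the inequality $1-y\le\log(1/y)$ bounds it by

$$K+1+\int_{s_1}^{s_2-K-1}\log\frac{\alpha(s)}{\alpha(s+K)}\,ds\le K+1+K\log\frac{\alpha(s_1)}{\alpha(s_2-1)}.$$

By (2), $\alpha(s_1)\le n/\beta$ and $\alpha(s_2-1)\ge1/b$. Together with (12), this proves (14). Taking $\beta=1$ and using $n\le b$ gives the first of the two asserted bounds:

$$V(b)\ge n-cL\log b.\tag{15}$$

**Step 3: recovering earlier losses.** For very large budgets we also need

$$V(\beta)\ge F(\beta/n^3)-c\qquad(0<\beta\le b).\tag{16}$$

Put $s=S(\beta/n^3)-1$. We may assume $ds>\log\kappa$, since otherwise (16) is trivial. By (2), $\alpha(s)\ge n^3/\beta$.

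Let $\tau$ be the first $t\ge0$ with $\rho_{t+1}<\alpha(s)/n$. This is a stopping time. If $\tau\ge T_\beta$, then $\sum_{t\le T_\beta}\rho_tC_t\ge n^2$. Hence (12) gives $\Pr\{\tau\ge T_\beta\}\le c/n$.

If $\tau<T_\beta$, apply the second bound of Lemma A.2 in each coordinate direction. It gives a cube of side $e^{-s}$ with $p_\tau$-mass at least $1-c/n$. The prior mass of this cube is at most $\kappa e^{-ds}$. By data processing and $ds\le n$,

$$U_\tau\ge(1-c/n)(ds-\log\kappa)-\log2\ge F(\beta/n^3)-c.$$

Since $V(\beta)\ge\mathrm E(U_{\tau\wedge T_\beta})$ and $U_t\ge0$, (16) follows.

**Step 4: choosing where to start.** Put $M=\lceil n^{1/4}(\log n)^{-3/4}\rceil$ and $\beta_j=bn^{-3j}$. If $\beta_M<1$, then $\log b\le3M\log n$, and (15) gives $V(b)\ge n-cLM\log n$.

Otherwise, some $j\in\{0,\dots,M-1\}$ has $F(\beta_j)-F(\beta_{j+1})\le n/M$. Using (14) and (16) at $\beta=\beta_j$ gives

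$$V(b)\ge n-n/M-cLM\log n.$$

In both cases the loss is at most $c(n\log n)^{3/4}$. □

### 3.5 Almost sure convergence

*Proof of Theorem 3.1(iii).* For $j\ge2$, put $n_j=j^8$ and $\tau_j=T_{F^{-1}(n_j)}$. These stopping times are finite and tend to infinity. For $\tau_j\le t<\tau_{j+1}$ we have $n_j<F(B_t)\le n_{j+1}$, and $n_{j+1}/n_j\to1$. Define

$$\Xi_j^+=\Big(\max_{t\le\tau_j}i_t-n_j\Big)_+,\qquad\Xi_j^-=\Big(n_j-\inf_{t\ge\tau_j}i_t\Big)_+.$$

Under any strategy, (11) gives $\mathrm E\,\Xi_j^+\le c\sqrt{n_j\log n_j}$.

The likelihood ratio $e^{-i_t}$ is a supermartingale when $\Theta$ is included in the filtration. By Ville's inequality, $i_{\tau_j}-\inf_{t\ge\tau_j}i_t$ exceeds $y$ with probability at most $e^{-y}$, so its mean is at most one. Under a myopic strategy, (ii) therefore gives

$$\mathrm E\,\Xi_j^-\le1+n_j-\mathrm E(i_{\tau_j})+\mathrm E\,\Xi_j^+\le c(n_j\log n_j)^{3/4}.$$

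For $\Xi_j^+$ under any strategy, and for $\Xi_j^-$ under a myopic one, Doob's inequality yields

$$\Pr\Big\{\sup_t\mathrm E(\Xi_j^\pm\mid\mathcal F_t)>n_j/\sqrt j\Big\}\le cj^{-3/2}(\log j)^{3/4}.$$

By the Borel–Cantelli lemma, these suprema are almost surely $o(n_j)$. Finally, for $\tau_j\le t<\tau_{j+1}$,

$$n_j-\mathrm E(\Xi_j^-\mid\mathcal F_t)\le U_t\le n_{j+1}+\mathrm E(\Xi_{j+1}^+\mid\mathcal F_t).$$

Dividing by $F(B_t)$ proves both claims. □

### 3.6 Discussion

For information gain in threshold models, Theorem 3.1 removes the constant-ratio assumption without replacing it by smoothness. It also identifies the optimal gain and gives uniform bounds at finite budgets.

The earlier theorems retain some advantages. The constant-ratio theorem allows other utilities and models outside Definition 1.1. In smooth models, the D-optimality result of Kujala (2016) is finer than first-order optimality of the gain. Our tasks are known, so unknown slopes or lapse rates are not covered.

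The worst-case myopic loss, expressed in terms of $F$ alone, has an exponent between $1/2$ and $3/4$. We have shown that the exponent is $1/2$ when $\log b=O(\log F)$, but we have not determined it for larger budgets.

## A Lemmas

**Lemma A.1.** *Let $W$ be a window, and write $\Delta=\Delta(W)$ and $a=a(W)$.*

*(a) We have $\Delta\le2$, $J(\frac12)\ge\Delta/8$ and $\Delta/(8\kappa)\le a\le\Delta$. If $Z\in[0,1]$ is random and $Y$ has conditional density $g_Z$, then $\mathrm I(Z;Y)\le\Delta$.*

*(b) If $0\le z\le z'\le1$, then $\Delta(g_z,g_{z'})\le(z'-z)\Delta$.*

*(c) There is a density $q=q_W=g_{z^*}$, with $0<z^*<1$, such that for all $z\in[0,1]$,*

$$\mathrm{KL}(g_z\|q)=a\,m(g_z)-J(z),\qquad g_z\le cq,\qquad\int g_z\log^2\frac{g_z}q\le\int\frac{g_z^2}q-1\le c\Delta.$$

*Proof.* If $\Delta=0$, take $z^*=1/2$ and there is nothing to prove. Assume $\Delta>0$.

(a) First, $\Delta\le\int|g_1-g_0|\le2$. Next, $J(0)=J(1)=0$ and $-J''(z)=\int(g_1-g_0)^2/g_z$ on $(0,1)$. Since $z(1-z)(g_0+g_1)\le g_z\le g_0+g_1$, comparison of second derivatives gives

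$$\tfrac12\Delta z(1-z)\le J(z)\le\Delta h(z),$$

where $h$ is the binary entropy. The claims follow from $1\le m\le\kappa$ and $\mathrm I(Z;Y)=J(\mathrm EZ)-\mathrm EJ(Z)$.

(b) Use $g_{z'}-g_z=(z'-z)(g_1-g_0)$ and $g_z+g_{z'}\ge(z'-z)(g_0+g_1)$.

(c) Let $z^*$ maximize $J(z)/m(g_z)$. It is unique, since $J$ is strictly concave. We have $\Delta h(z^*)\ge J(z^*)\ge a\ge\Delta/(8\kappa)$. Thus $\min\{z^*,1-z^*\}\ge1/c$ and $q\ge(g_0+g_1)/c$.

The function
$$\mathrm{KL}(g_z\|q)+J(z)=(1-z)\mathrm{KL}(g_0\|q)+z\,\mathrm{KL}(g_1\|q)$$
is affine, lies above $J$, and touches it at $z^*$. The same holds for $a\,m(g_z)$. Both therefore equal the tangent to $J$ at $z^*$.

Finally, $\int g_z^2/q-1=(z-z^*)^2\int(g_1-g_0)^2/q\le c\Delta$, and $y\log^2y\le(y-1)^2$ for $y\ge0$. □

**Lemma A.2.** *Suppose that the current posterior has a Lebesgue density, and let $\rho$ be the supremum of the gain-to-cost ratio under it. Fix $s\ge0$ and an allowed direction $v$, and put $Q=\sup_u\Pr\{u\le v\cdot\Theta\le u+e^{-s}\}$. Then*

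$$\rho\ge(1-\kappa Q)\,\alpha(s)\qquad\text{and}\qquad\rho\ge\frac{1-Q}{8\kappa}\,\alpha(s).$$

*Proof.* It suffices to prove both bounds with $a=a(W)>0$ in place of $\alpha(s)$, for any window $W=[u,u']$ of length at most $e^{-s}$. We omit the task index.

Write $q_W=f_{y^*}$, where $\psi(u)<y^*<\psi(u')$. Since $v\cdot\Theta$ has no atoms, $\xi\mapsto\mathrm E\psi(\xi-v\cdot\Theta)$ is continuous. Choose $\xi$ so that it equals $y^*$. The predictive density is then $q_W$.

The function $y\mapsto\mathrm{KL}(f_y\|q_W)-a\,m(f_y)$ is convex and at least $-a\kappa$. By Lemma A.1(c), it vanishes at $\psi(u)$ and $\psi(u')$, so it is nonnegative outside the interval between them. The variable $\psi(\xi-v\cdot\Theta)$ lies strictly inside that interval with probability at most $Q$. Taking expectations gives $\mathrm I(\Theta;Y_x)\ge a\,m(q_W)-a\kappa Q$. Division by $m(q_W)\ge1$ proves the first bound.

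For the second, let $0<\delta<(1-Q)/2$. The lower and upper $\delta$-tails of $v\cdot\Theta$ are more than $e^{-s}$ apart. Choose $\xi$ so that $\xi-v\cdot\Theta\ge u'$ on the lower tail and $\xi-v\cdot\Theta\le u$ on the upper tail. By monotonicity and Lemma A.1(b), the outcome densities given the two tails have $\Delta$-distance at least $\Delta(W)\ge a$. Conditioning on whether $\Theta$ lies in one of the tails, the chain rule and Lemma A.1(a) give $\mathrm I(\Theta;Y_x)\ge2\delta\cdot a/8$. The expected cost is at most $\kappa$. Now let $\delta\uparrow(1-Q)/2$. □

We use Ville's (1939) inequality in the following form: a nonnegative supermartingale starting at one ever exceeds $e^y$ with probability at most $e^{-y}$. The next lemma is a standard consequence.

**Lemma A.3.** *Let $\phi_t$ be the conditional density of an observation $O_t$ given the past in some filtration. Let $\phi'_t$ be any predictable density, and let $w_t\in[0,1]$ be predictable. With probability at least $1-n^{-10}$,*

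$$\sum_{t\le\tau}w_t\log\frac{\phi_t'(O_t)}{\phi_t(O_t)}\le10\log n\qquad\text{for all }\tau.$$

*Proof.* By Jensen's inequality, the products of $(\phi_t'(O_t)/\phi_t(O_t))^{w_t}$ form a nonnegative supermartingale. □

**Lemma A.4.** *Under every strategy,*

$$\Pr\{T_b>t\}\le e^{(b-t/2)/\kappa^2}\quad(t=0,1,\dots),\qquad\mathrm ET_b\le c(b+1),\qquad\mathrm EC_{T_b}\le c\sqrt{b+1}.$$

*Proof.* The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives $\mathrm E(e^{-C_t/\kappa^2}\mid\mathcal F_{t-1})\le e^{-1/(2\kappa^2)}$. Markov's inequality applied to the event $\{B_t\le b\}$ proves the first claim, and summation proves the second. For the third, $\mathrm EC_{T_b}^2\le\mathrm E\sum_{t\le T_b}C_t^2\le\kappa^2\mathrm ET_b$. □

## B Technicalities

**Measurability.** Strategies are measurable functions of the history. Let $J_k$ be the function $J$ for the pair $f_{k,0},f_{k,1}$, and put $Z=\psi_k(\xi-v\cdot\Theta)$. Under any posterior, the expected gain is $J_k(\mathrm EZ)-\mathrm EJ_k(Z)\le\log2$, and the expected cost is $m(f_{k,\mathrm EZ})$. Both are continuous in $(v,\xi)$, because the posterior has a density and $\psi_k$ has only countably many discontinuities. So $\rho_t$ is a supremum over a fixed countable set of placements. It is measurable, and myopic strategies exist.

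**Stopping.** Given $\mathcal F_{t-1}$, the increment $i_t-i_{t-1}$ has mean $I_t\le\log2$. Its negative part has mean at most one, because it is a log-likelihood ratio. For any $(\mathcal F_t)$-stopping time $\tau$ with finite mean, Fubini's theorem therefore gives

$$\mathrm E(U_\tau)=\mathrm E(i_\tau)=\mathrm E\sum_{t\le\tau}I_t.$$

In particular, stopping earlier cannot increase the expected gain.

**Entropy.** The assumptions on the prior imply $\mathrm E|\log p(\Theta)|<\infty$. The decrease in differential entropy after $t$ trials equals

$$U_t+\mathrm E(\log p(\Theta)\mid\mathcal F_t)-\mathrm E\log p(\Theta).$$

The difference from $U_t$ is a uniformly integrable martingale with mean zero, and it converges almost surely. Hence all three parts of Theorem 3.1 also hold for the decrease in entropy.
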